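# Learning Rationality in Potential Games with Many Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm that learns a potential game from observed equilibria when the potential is nonconvex, payoffs and capacities carry hidden Gaussian shocks, and an adversary decides which stable equilibrium is played. The algorithm draws one sample from a log-concave density built from the observed active sets, and it never solves the game. For a class with $p$ parameters and at most $N$ stable equilibria in expectation, its total squared error over $K$ observations is $\tilde O(p)+O(K\log N)$, and both terms are necessary. We also prove general bounds on $N$. They imply that a *single* equilibrium of a network game with $n$ agents and degree $\Delta$ determines the marginal costs up to mean squared error $\tilde O(p/n+1/\Delta)$, under any selection rule.

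## 1 Introduction

A regulator can watch what firms or commuters do, but it cannot read their objectives. To design a toll or a subsidy, it must infer the *rationality parameters*, which define the agents' optimization problems, from the equilibria it observes. Potential games [2] are a natural setting for this task, because one function summarizes the incentives of all agents.

Clarke, Dragotto, Fernández Fisac, and Stellato [1] study this task for convex quadratic potentials. They differentiate the equilibrium on its active set and obtain asymptotic stationarity for a smoothed loss. Their method relies on the parameters determining the equilibrium. This fails for entry decisions, indivisible routes, and strong network effects. Such games can have exponentially many equilibria, and the one that is played may depend on payoff shocks that the regulator never sees. The data then have no well-defined likelihood, and there is no solution map to differentiate.

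We show that learning remains a convex problem, and we determine the worst-case statistical cost of not knowing the selection rule. Our algorithm (a.) allows any smooth potential that is linearly parametrized, (b.) learns utilities and constraint right-hand sides together, (c.) works from a single observation, and (d.) allows the regulator to intervene adaptively while it collects data. The contributions are the following.

1. We prove a global, finite-sample guarantee for a polynomial-time algorithm. Adversarial selection costs only the logarithm of the expected number of equilibria (Theorem 5.1).
2. We bound that number by the Gaussian width of the nonconvex part of the gradient, and by the sum of squared influences between agents (Propositions 5.1 and 5.2).
3. We prove that the cost of selection is unavoidable. Unless $\mathsf{NP}=\mathsf{RP}$, efficient algorithms pay it even when the parameters are identified (Theorem 5.2).

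Our noise model differs from that of [1]: randomness enters the agents' problems, and their decisions are observed exactly.

## 2 Related work

**Learning in games.** Under unrestricted selection, parameters are in general only partially identified [3, 4]. The closest work is that of Koh [6], which builds on [5]. For finite games, Koh shows that the probability that a profile is an equilibrium is log-concave, and compares it with frequencies across many markets to obtain a convex outer set. Our objective reduces to this probability for finite games. Kaido and Zhang [7] construct finite-sample confidence sets under arbitrary selection, mainly for low-dimensional outcomes, and leave their diameter open.

Work on a single large game uses exchangeability [8], a fixed selection rule [9], or uniqueness conditions [10, 12]. Concavity of the likelihood is known for Tobit and spatial Tobit models [11, 12]. Dagan et al. [13] learn Ising models from one Gibbs sample, where selection does not arise. We know of no earlier polynomial-time estimator with a finite-sample error bound for general potential games under arbitrary selection.

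**Inverse equilibrium.** Minimizing optimality residuals is convex [14, 15] but can be inconsistent under noise. Minimizing the prediction loss is consistent but NP-hard in general [16]. The recent convex surrogate of [17] controls prediction error under strong monotonicity, which excludes multiple equilibria. We modify the residual of [14] by adding a log-determinant and by sampling the multipliers instead of optimizing them.

**Stochastic methods.** Lemma 4.1 is a Kac–Rice formula; similar changes of variables appear for randomized convex programs in [18]. Our use of the Prékopa–Leindler inequality follows Maurey [19]. We also borrow likelihood-ratio confidence sequences [20], the volume argument of Blum and Kalai [21], and the random-order argument of Radhakrishnan [24].

## 3 Problem formulation

There are $n$ agents with $m$ variables each, and $d=nm$. The parameter set $\Theta\subset\mathbf R^p$ is compact and convex, with nonempty interior. The context $\mu$ is observed and may include tolls.

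**Definition 3.1 (Potential game with hidden shocks).** Agent $i$ solves
$$
\begin{array}{ll}
\underset{x_i\in\mathbf R^m}{\text{minimize}} & u_i(x_i;x_{-i},\theta,\mu)-\xi_i^Tx_i\\
\text{subject to} & A(\mu)x\le b(\theta,\mu)+\eta .
\end{array}
$$
The rows in a known set $U$ are *uncertain*. For $j\notin U$, we have $\eta_j=0$ and $b_j$ does not depend on $\theta$. The shock $\zeta=(\xi,\eta_U)\in\mathbf R^D$, with $D=d+|U|$, is standard Gaussian and is known only to the agents. There is a potential $\Phi(x;\theta,\mu)$ such that each $u_i-\Phi$ is independent of $x_i$. The potential is $C^2$ in $x$, and $\Phi$ and $b$ are affine in $\theta$.

We write $\gamma$ for the standard Gaussian density in any dimension. Derivatives of $\Phi$ are taken in $x$.

**Definition 3.2 (Stable equilibrium).** A stable equilibrium is a local minimizer of $\Phi(x;\theta,\mu)-\xi^Tx$ over the feasible set. We write $N(\theta,\mu)$ for the expected number of stable equilibria.

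If each $u_i$ is convex in $x_i$, stable equilibria are generalized Nash equilibria. For convex $\Phi$ they are the equilibria of [1].

Finite games are included by taking the pure strategies to be the vertices of a polytope and extending the costs multilinearly. Almost surely, the stable equilibria are then exactly the pure Nash equilibria. Indeed, pure equilibria are almost surely strict, hence local minimizers. Conversely, the Hessian has zero diagonal blocks, so Lemma 4.1 rules out local minimizers outside the vertices.

**Definition 3.3 (Data).** Let $\theta^\star\in\Theta$ be the true parameter. In round $k$, the context $\mu^k$ is chosen as any function of the past, and a fresh shock $\zeta^k$ is drawn. A stable equilibrium $x^k$ is then selected by any measurable, possibly randomized, rule that sees the past and $\zeta^k$. The regulator observes $\mu^k$ and $o^k=(x^k,Z^k)$, where $Z^k$ is the set of active constraints. The sequence ends if no stable equilibrium exists.

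When $U=\emptyset$, the active set can be read from $x^k$.

## 4 The method

### 4.1 Active-set formulation

Fix a context and an observation $o=(x,Z)$. Let the columns of $Q$ be an orthonormal basis of $T=\ker A_Z$, and define
$$
\begin{aligned}
g(\theta)&=\big(\nabla\Phi(x;\theta),\ (Ax-b(\theta))_U\big),\\
H(\theta)&=Q^T\nabla^2\Phi(x;\theta)Q,\\
C&=\{(A_Z^T\lambda,\sigma):\ \lambda\ge0,\ \sigma\in\mathbf R^U_+,\ \sigma_{Z\cap U}=0\}.
\end{aligned}
$$
Both $g$ and $H$ are affine in $\theta$. The Karush–Kuhn–Tucker (KKT) conditions, with multipliers $\lambda$ and slacks $\sigma$, say that $\zeta\in g(\theta)+C$. Let
$$
h(g)=\int_C\gamma(g+v)\,dv,
$$
where $dv$ is Lebesgue measure on the span of $C$. In dimension zero, Lebesgue measure is a unit mass. We set $\det_+H=\det H$ if $H\succ0$ and $\det_+H=0$ otherwise. The empty matrix is positive definite with determinant one.

When the active rows are independent, $\det H$ is a constant multiple of the determinant of the matrix that [1] inverts for implicit differentiation.

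### 4.2 Degenerate active sets

The next lemma shows that the shocks remove degeneracy without any constraint qualification. Let $\mathrm{Eq}(\zeta)$ be the set of stable equilibria, each paired with its active set.

**Lemma 4.1.** *For almost every $\zeta$, each stable equilibrium has $H(\theta)\succ0$. Moreover, there is a measure $\nu$ on observations, independent of $\theta$ and $\Phi$, such that for all measurable $f\ge0$,*
$$
\int\sum_{o\in \mathrm{Eq}(\zeta)}f(o,\zeta)\,d\zeta=\int {\det}_+H(\theta)\int_C f(o,g(\theta)+v)\,dv\,d\nu(o). \tag{1}
$$
*In particular, $N(\theta,\mu)=\int\det_+H(\theta)\,h(g(\theta))\,d\nu$.*

*Proof.* For each $Z$, let
$$
\mathcal X_Z=\{x: A_jx=b_j\ (j\in Z\setminus U),\ \ A_jx<b_j\ (j\notin Z\cup U)\}.
$$
If nonempty, this set is relatively open in an affine space with direction $\ker A_{Z\setminus U}$. Write this direction as an orthogonal sum $T\oplus T'$.

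Consider the $C^1$ map $(x,v)\mapsto g(\theta)+v$ on $\mathcal X_Z\times\operatorname{span}C$. We have $C^\perp=T\times\mathbf R^{Z\cap U}$. Modulo $\operatorname{span}C$, the differential is
$$
u\mapsto (Q^T\nabla^2\Phi\,u,\ A_{Z\cap U}u).
$$
The second component vanishes on $T$ and is injective on $T'$. If it is onto, the domain has dimension $D$ and the Jacobian is $a_Z|\det H|$, where $a_Z=|\det(A_{Z\cap U}|_{T'})|$. Otherwise the domain has dimension less than $D$, and we set $a_Z=0$. Let $\nu$ be $a_Z$ times Lebesgue measure on each $\mathcal X_Z\times\{Z\}$.

By the area formula, three kinds of sets have null images: the domains with $a_Z=0$, the sets where $v$ is on the relative boundary of $C$, and the sets where $\det H=0$. Thus, for almost every $\zeta$, every KKT point has $v\in\operatorname{relint}C$ and nonsingular $H$.

If $v\in\operatorname{relint}C$, the slacks in $U\setminus Z$ are positive and all multipliers can be taken positive. So $Z$ is exactly the active set, and the critical cone is $T$. By the second-order conditions, such a point with nonsingular $H$ is a local minimizer if and only if $H\succ0$. The area formula on $\{H\succ0,\ v\in\operatorname{relint}C\}$, summed over $Z$, gives (1). ∎

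### 4.3 The algorithm

A subscript $k$ denotes the objects of Section 4.1 in round $k$. Let $\kappa(\theta,\mu)$ be an upper bound on $\log N(\theta,\mu)$ that is convex in $\theta$. On $\Theta\times C_1\times\dots\times C_K$, define the jointly convex loss
$$
\mathcal L(\theta,v^1,\dots,v^K)=\sum_{k=1}^K\Big(\tfrac12\|g_k(\theta)+v^k\|^2-\log{\det}_+H_k(\theta)+\kappa(\theta,\mu^k)\Big).
$$

> **Algorithm 1 (Active-set sampling).**
>
> **Require:** the data $\{(x^k,Z^k,\mu^k)\}_{k=1}^K$ and a tolerance $\delta$.
>
> 1. Form $g_k$, $H_k$, and $C_k$ for every $k$.
> 2. Draw $(\hat\theta,v^1,\dots,v^K)$ from the density proportional to $e^{-\mathcal L}$, within total variation $\delta$.
> 3. Return $\hat\theta$.

One valid choice is $\kappa=\max\{0,\sup_\theta\log N(\theta,\mu)\}$. It does not depend on $\theta$, so the algorithm need not know it. A nonconstant $\kappa$ makes the guarantee adapt to the true game.

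The marginal density of $\hat\theta$ is proportional to $e^{\ell_K}$, where
$$
\ell_K(\theta)=\sum_{k=1}^K\log\Lambda_k(\theta),\qquad \Lambda(\theta)=e^{-\kappa(\theta,\mu)}\,{\det}_+H(\theta)\,h(g(\theta)).
$$
By Prékopa's theorem, $h$ is log-concave, so $\ell_K$ is concave. By Lemma 4.1,
$$
\int\Lambda(\theta)\,d\nu\le1\quad\text{for all }\theta\in\Theta. \tag{2}
$$

## 5 Convergence analysis

Our first measure of error is
$$
\mathcal E_K(\theta)=\sum_{k=1}^K\operatorname{dist}\big(\zeta^k,\ g_k(\theta)+C_k\big)^2 .
$$
If $\ell_K(\theta)>-\infty$, this is the infimum of the squared changes to the *true, unobserved* shocks that make every $x^k$ an exact stable equilibrium of the game $\theta$. It requires neither uniqueness nor identifiability. We also bound the errors in marginal costs and capacities.

**Assumption 1 (Multiplicity).** The function $\kappa(\cdot,\mu)$ is convex and nonnegative, and $\log N(\theta,\mu)\le\kappa(\theta,\mu)$ on $\Theta$.

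**Assumption 2 (Scale).** There are $L\ge1$ and $\theta^\circ\in\Theta$, which may depend on $K$ and on the data, such that for all $k\le K$ and $\theta\in\Theta$,
$$
\|g_k(\theta)\|,\ \|H_k(\theta)\|,\ \kappa(\theta,\mu^k)\le L,\qquad H_k(\theta^\circ)\succeq I/L .
$$

Such an $L$ exists almost surely when $\kappa$ is bounded on $\Theta$, since we may take $\theta^\circ=\theta^\star$. Only $\log L$ enters the error level $r_K$ below. The last condition is vacuous for finite games, and it holds whenever the class contains one $(1/L)$-strongly convex potential.

### 5.1 The number of equilibria

The next two propositions supply functions $\kappa$. We fix $\theta$ and $\mu$, and let $\mathcal X$ be the polyhedron defined by the rows outside $U$.

**Proposition 5.1.** *Let $\Phi=\Psi+W$, with $\Psi$ convex and both terms $C^2$. Suppose that either (i) $W$ is concave, or (ii) $U=\emptyset$, $\mathcal X=\prod_i\mathcal X_i$, $\Psi=\sum_i\psi_i(x_i)$, and $W$ is concave in each $x_i$ separately. If $S=\nabla W(\mathcal X)$ is bounded, then*
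$$
\log N\le \mathbf E\sup_{s\in S}s^T\xi .
$$
*If $S$ lies in a ball of radius $\rho$ in a $q$-dimensional affine subspace, then also $\log N\le q\log(1+\rho)$.*

*Proof.* We have $\det_+H^\Phi\le\det_+H^\Psi$, where the superscript names the potential. In case (i), this follows from $H^\Phi\preceq H^\Psi$. In case (ii), take $Q$ block diagonal and first apply Fischer's inequality: the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks.

Put $\bar\gamma(z)=\sup_{s\in S}\gamma(z+(s,0))$, so that $\gamma(g^\Phi+v)\le\bar\gamma(g^\Psi+v)$. For almost every shock, the convex potential $\Psi$ has at most one stable equilibrium. Applying (1) to $\Phi$ and then to $\Psi$ gives
$$
N\le\int{\det}_+H^\Psi\int_C\bar\gamma(g^\Psi+v)\,dv\,d\nu\le\int\bar\gamma(z)\,dz. \tag{3}
$$
The last integral equals $\mathbf E\exp\sup_{s\in S}(s^T\xi-\|s\|^2/2)$. Vitale's inequality [22] states that this is at most $\exp\mathbf E\sup_{s\in S}s^T\xi$.

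For the second claim, enlarge $S$ to a $q$-dimensional cube of side $2\rho$. The integral then factorizes and equals $(1+2\rho/\sqrt{2\pi})^q\le(1+\rho)^q$. ∎

For example, suppose $\Phi$ is quadratic with Hessian $R(\theta)$, and $\mathcal X$ lies in a ball of radius $\rho$. Splitting $R$ into its positive and negative parts shows that we may take $\kappa(\theta)$ to be $\rho$ times the Frobenius distance from $R(\theta)$ to the positive semidefinite cone. This function is convex and vanishes on convex games. For finite games, the width in case (ii) is Eldan's gradient complexity [23].

For pairwise interactions, there is also a bound that is quadratic in their strength.

**Proposition 5.2.** *Let $U=\emptyset$ and $\mathcal X=\prod_i\mathcal X_i$, with polytopes $\mathcal X_i\subset\mathbf R^m$. Let*
$$
\Phi=\sum_i\psi_i(x_i)+\sum_{i<j}x_i^TJ_{ij}x_j,
$$
*with each $\psi_i$ convex. Put $J_{ji}=J_{ij}^T$ and $y_i(x)=\sum_{j\ne i}J_{ij}x_j$, and suppose $\|y_i(x)\|_\infty\le\rho$ on $\mathcal X$. Then, for every $\tau\in(0,1]$,*
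$$
\log N\le\frac{\mathcal I}{2}\log\frac1\tau+\tau nm\log(1+\rho),\qquad \mathcal I=\sum_{i\ne j}\max_{x_j\in\mathcal X_j}\|J_{ij}x_j\|^2 .
$$

*Proof.* Here $\nu=\prod_i\nu_i$. Let $\varphi_i(x_i;y)$ be the quantity $\det_+H\cdot h(g)$ for a single agent with potential $\psi_i(x_i)+y^Tx_i$. Convexity gives $\int\varphi_i(x_i;y)\,d\nu_i\le1$ for every $y$. The argument for (3) shows that
$$
\bar\varphi_i(x_i)=(1+\rho)^{-m}\sup_{\|y\|_\infty\le\rho}\varphi_i(x_i;y)
$$
also has integral at most one. By Fischer's inequality,
$$
N\le\int\prod_i\varphi_i(x_i;y_i(x))\,d\nu. \tag{4}
$$

We compare the integrand with the density of a process in which the agents move one at a time. Draw independent times $t_1,\dots,t_n$, uniform on $[0,1]$, and set
$$
Y_i=\frac1{t_i}\sum_{j:\,t_j<t_i}J_{ij}x_j,\qquad
\hat\varphi_i=\begin{cases}\varphi_i(x_i;Y_i)&\text{if }t_i\ge\tau,\\ \bar\varphi_i(x_i)&\text{if }t_i<\tau.\end{cases}
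$$
Each factor depends only on $x_i$ and on earlier agents. Integrating in decreasing order of the times gives $\int\prod_i\hat\varphi_i\,d\nu\le1$.

Now fix an $x$ at which the integrand of (4) is positive. Given $t_i$, the vector $Y_i$ has mean $y_i(x)$, and
$$
\mathbf E\big[\|Y_i-y_i(x)\|^2\mid t_i\big]=\frac{1-t_i}{t_i}\sum_{j\ne i}\|J_{ij}x_j\|^2 .
$$
The function $y\mapsto\log\varphi_i(x_i;y)+\|y\|^2/2$ is a log-Laplace transform, so it is convex. By Jensen's inequality, for $t_i\ge\tau$,
$$
\mathbf E[\log\hat\varphi_i\mid t_i]\ge\log\varphi_i(x_i;y_i(x))-\frac1{2t_i}\sum_{j\ne i}\|J_{ij}x_j\|^2 .
$$
For $t_i<\tau$, the loss is at most $m\log(1+\rho)$. Average over $t_i$, sum over $i$, and apply Jensen's inequality again:
$$
\mathbf E\prod_i\hat\varphi_i\ \ge\ \exp\Big(-\frac{\mathcal I}2\log\frac1\tau-\tau nm\log(1+\rho)\Big)\prod_i\varphi_i(x_i;y_i(x)).
$$
Integrating over $x$ and using (4) completes the proof. ∎

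### 5.2 The main theorem

For $\delta\in(0,1/4)$, define
$$
\begin{aligned}
r_K&=p\log(32KDL^4)+\sum_{k=1}^K\kappa(\theta^\star,\mu^k)+\log(e/\delta),\\
\Theta_K&=\{\theta\in\Theta:\ \ell_K(\theta)\ge\sup\nolimits_\Theta\ell_K-r_K\}.
\end{aligned}
$$
Let $L_H$ be any positive bound on $\|H_k(\theta)\|$ for $k\le K$ and $\theta\in\Theta$. For a function $f$ of the parameter, write $[f]=f(\theta)-f(\theta^\star)$.

**Theorem 5.1.** *Suppose Assumptions 1 and 2 hold. For every selection rule, with probability at least $1-2\delta$, the following holds for all $K$ simultaneously. The convex set $\Theta_K$ contains $\theta^\star$, and every $\theta\in\Theta_K$ satisfies*
$$
\mathcal E_K(\theta)\le12\,r_K, \tag{5}
$$
$$
\sum_{k=1}^K\Big(\big\|Q_k^T[\nabla\Phi(x^k;\cdot,\mu^k)]\big\|^2+\big\|[b(\cdot,\mu^k)]_{Z^k}\big\|^2+L_H^{-2}\big\|[H_k]\big\|_F^2\Big)\le8\,r_K. \tag{6}
$$
*Given the first $K$ observations, Algorithm 1 returns a point of $\Theta_K$ with probability at least $1-2\delta$.*

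*Suppose also that $\Theta$ is a rational polytope, the matrices $A(\mu^k)$ are rational, and $\theta^\circ$ and $L$ are given. Then the number of arithmetic operations and evaluations of $\mathcal L$ is polynomial in $p$, $D$, $K$, $\log L$, $\log(1/\delta)$, and the bit length of $\Theta$ and the $A(\mu^k)$.*

*Proof.* **Step 1: two inequalities for one round.** Condition on the past and the context, and drop the index $k$. Fix $\theta$ and put $\bar\theta=(\theta+\theta^\star)/2$. We use subscripts $\theta$, $\star$, and $\bar\theta$ for values at the three parameters. The function $w_\theta=e^{-\kappa_\theta}\det_+H_\theta$ is log-concave in $\theta$, and $\Lambda_\theta=w_\theta h(g_\theta)$.

The selected equilibrium is one term of the sum in (1). Hence, for every $f\ge0$,
$$
\mathbf E f(o,\zeta)\le e^{\kappa_\star}\int w_\star\int_Cf(o,g_\star+v)\,\gamma(g_\star+v)\,dv\,d\nu, \tag{7}
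$$
where $f$ is read as zero if the sequence has ended. In particular, $\Lambda_\star>0$ almost surely. Taking $f=\Lambda_\theta/\Lambda_\star$ and using (2) gives
$$
\mathbf E[\Lambda_\theta/\Lambda_\star]\le e^{\kappa_\star}. \tag{8}
$$

Next let $\mathsf d(z)=\operatorname{dist}(z,g_\theta+C)$. The Gaussian density satisfies
$$
\gamma\Big(\frac{z+z'}2\Big)=\sqrt{\gamma(z)\gamma(z')}\;e^{\|z-z'\|^2/8}.
$$
For $v,v'\in C$, take $z=g_\star+v$ and $z'=g_\theta+v'$. Since $\|z-z'\|\ge\mathsf d(z)$,
$$
\gamma\Big(g_{\bar\theta}+\frac{v+v'}2\Big)\ge\Big(\gamma(g_\star+v)\,e^{\mathsf d(g_\star+v)^2/4}\Big)^{1/2}\gamma(g_\theta+v')^{1/2}.
$$
The Prékopa–Leindler inequality on the convex set $C$ therefore gives
$$
h(g_{\bar\theta})^2\ge B\,h(g_\theta),\qquad B=\int_C\gamma(g_\star+v)\,e^{\mathsf d(g_\star+v)^2/4}\,dv .
$$
By Cauchy–Schwarz, the same integral with exponent $\mathsf d^2/8$ is at most $\sqrt{B\,h(g_\star)}$. Substituting into (7),
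$$
\begin{aligned}
\mathbf E\Big[\sqrt{\Lambda_\theta/\Lambda_\star}\;e^{\mathsf d(\zeta)^2/8}\Big]
&\le e^{\kappa_\star}\int\sqrt{w_\theta w_\star}\,\sqrt{B\,h(g_\theta)}\,d\nu\\
&\le e^{\kappa_\star}\int\Lambda_{\bar\theta}\,d\nu\ \le\ e^{\kappa_\star}.
\end{aligned} \tag{9}
$$

**Step 2: every parameter has many comparable neighbors.** Let $\pi$ be the uniform distribution on $\Theta$. We claim that for every $\theta$ with $\ell_K(\theta)>-\infty$ there is a set $S_\theta\subseteq\Theta$ with $\pi(S_\theta)=(32KDL^4)^{-p}$ on which
$$
\ell_K\ge\ell_K(\theta)-1,\qquad \mathcal E_K\ge\mathcal E_K(\theta)-1. \tag{10}
$$

Let $\Theta^\circ=\theta^\circ+(\Theta-\theta^\circ)/(4L^2)$. On this set, $H_k\succeq I/(2L)$. We also have
$$
\|v\|^2/2-\|g\|^2\le\|g+v\|^2\le2\|v\|^2+2\|g\|^2 .
$$
Rescaling the cone $C$ shows that, for $\|g\|\le L$,
$$
e^{-L^2}2^{-D/2}h(0)\le h(g)\le e^{L^2/2}2^{D/2}h(0).
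$$
Thus, for $\theta'\in\Theta^\circ$,
$$
\ell_K(\theta)-\ell_K(\theta')\le K\big(d\log(2L^2)+L+\tfrac32L^2+D\log2\big)\le6KDL^2 .
$$

Set $\epsilon=1/(8KDL^2)$ and $S_\theta=(1-\epsilon)\theta+\epsilon\Theta^\circ$. This set has the stated measure, and concavity gives the first part of (10). Since $\zeta^k\in g_k(\theta^\star)+C_k$, each distance in $\mathcal E_K$ is at most $2L$. Moving from $\theta$ to a point of $S_\theta$ changes it by at most $2L\epsilon$. So $\mathcal E_K$ changes by at most $8KL^2\epsilon\le1$.

**Step 3: uniformity.** Put $\kappa^\star_K=\sum_{k\le K}\kappa(\theta^\star,\mu^k)$. By (8) and (9), the processes
$$
\int\exp\big([\ell_K]-\kappa_K^\star\big)\,d\pi(\theta),\qquad
\int\exp\big(\tfrac12[\ell_K]+\tfrac18\mathcal E_K(\theta)-\kappa_K^\star\big)\,d\pi(\theta)
$$
are nonnegative supermartingales that start at one. By Ville's inequality, with probability at least $1-2\delta$ both stay below $1/\delta$ for all $K$. On this event, restricting the integrals to $S_\theta$ gives, for every $\theta$ and $K$,
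$$
[\ell_K]\le r_K,\qquad \tfrac12[\ell_K]+\tfrac18\mathcal E_K(\theta)\le r_K .
$$
The first inequality says that $\theta^\star\in\Theta_K$. If $\theta\in\Theta_K$, then $[\ell_K]\ge-r_K$, and the second inequality gives (5).

**Step 4: curvature.** Since $\theta$ and $\theta^\star$ both lie in $\Theta_K$,
$$
\ell_K(\bar\theta)-\tfrac12\ell_K(\theta)-\tfrac12\ell_K(\theta^\star)\le r_K. \tag{11}
$$
The left side is the sum of the midpoint gaps of the concave functions $-\kappa$, $\log\det H_k$, and $\log h_k(g_k)$. Each gap is nonnegative.

On $\{0\prec H\preceq L_HI\}$, the function $\log\det$ is $L_H^{-2}$-strongly concave. Its gap is therefore at least $\|[H_k]\|_F^2/(8L_H^2)$.

Let $\Pi$ be the projection onto $C^\perp=T\times\mathbf R^{Z\cap U}$. Then $\log h(g)=-\|\Pi g\|^2/2+\log h(g-\Pi g)$, and the last term is concave. So the gap of $\log h_k(g_k)$ is at least $\|\Pi_k[g_k]\|^2/8$. This proves (6).

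**Step 5: the algorithm.** By Step 2,
$$
\int e^{\ell_K}d\pi\ge(32KDL^4)^{-p}\,e^{\sup\ell_K-1}.
$$
An exact sample thus misses $\Theta_K$ with probability at most $(32KDL^4)^pe^{1-r_K}\le\delta$. The sampling error adds $\delta$.

For the running time, we use the rounding and sampling algorithms of Lovász and Vempala [26] in the following form. Suppose that a convex function $\mathcal L$ is at most $\inf\mathcal L+1$ on a known ball of radius $\rho_0$, and that $\{\mathcal L\le\inf\mathcal L+2\}$ lies in the concentric ball of radius $\rho_1$. Then the density proportional to $e^{-\mathcal L}$ can be sampled within total variation $\delta$, in a number of operations polynomial in the dimension, $\log(\rho_1/\rho_0)$, and $\log(1/\delta)$.

We work in $\mathbf R^p\times\prod_k\operatorname{span}C_k$, where membership in the domain is a linear program. We have $\mathcal L\ge-Kd\log L$ everywhere. Also, $\mathcal L\le\operatorname{poly}(K,D,L)$ when $\theta\in\Theta^\circ$ and each $v^k\in C_k$ has norm at most one. By rationality, this set contains a computable ball whose radius has polynomial bit length. On sublevel sets of height $\operatorname{poly}(K,D,L)$, the quadratic terms force $\|v^k\|\le\operatorname{poly}(K,D,L)$.

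The ellipsoid method [27] therefore finds a point within $1/2$ of $\inf\mathcal L$. Shrinking the known ball toward this point by a factor $1/\operatorname{poly}(K,D,L)$ gives the required inner ball. ∎

If $U=\emptyset$ and the potentials are $\alpha$-strongly convex, the equilibrium is $(1/\alpha)$-Lipschitz in $\xi$. Then (5) bounds the prediction loss of [1], evaluated at the true shocks, by $12r_K/(\alpha^2K)$.

Inequality (6) controls marginal costs along the observed face. When the agents have separate strategy sets, we can control them in every feasible direction, even at a vertex.

**Corollary 5.1.** *Suppose also that $U=\emptyset$ and $\mathcal X=\prod_i\mathcal X_i$, where the polytopes $\mathcal X_i$ come from a fixed finite family. Suppose $\|\nabla_i\Phi(x^k;\theta,\mu^k)\|\le G$ for all $i$, $k$, and $\theta$. Let $P_i$ project onto $\operatorname{span}(\mathcal X_i-\mathcal X_i)$. On the event of Theorem 5.1, every $\theta\in\Theta_K$ satisfies*
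$$
\sum_{k=1}^K\sum_{i=1}^n\big\|P_i[\nabla_i\Phi(x^k;\cdot,\mu^k)]\big\|^2\le c_1r_K, \tag{12}
$$
*where $c_1$ depends only on $G$ and the family.*

*Proof.* The function $h$ factorizes over the agents. By (11), it suffices to show that each factor satisfies $-\nabla^2\log h(g)\succeq cP_i$ for $\|g\|\le G$, with $c>0$.

This Hessian equals $I-\operatorname{Cov}V$, where $V$ has density proportional to $\gamma(g+v)$ on a normal cone $C$ of $\mathcal X_i$. The Brascamp–Lieb inequality [25] gives $\operatorname{Var}f(V)\le\mathbf E\|\nabla f(V)\|^2$ for smooth $f$.

Suppose a unit vector $u$ lies in the kernel of $I-\operatorname{Cov}V$. Then $f(v)=u^Tv$ attains equality. Taking the first variation, with $a=\mathbf E\,u^TV$, gives
$$
\mathbf E\,\partial_uf(V)=\mathbf E\big[(u^TV-a)f(V)\big]
$$
for every smooth, compactly supported $f$. This says that the law of $V$, weighted by $e^{(u^Tv-a)^2/2}$, is invariant under translation along $u$. Hence $\pm u\in C$, which means $P_iu=0$. Conversely, if $P_iu=0$, then $h$ is constant along $u$.

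So the Hessian is positive semidefinite with kernel exactly $\ker P_i$. It is continuous in $g$ and there are finitely many cones, so compactness gives $c$. ∎

The left side of (12) is $(\theta-\theta^\star)^TM(\theta-\theta^\star)$ for a Gram matrix $M$ that the regulator can compute. Whenever $M\succeq\lambda nKI$, we obtain
$$
\|\hat\theta-\theta^\star\|^2\le \frac{c_1r_K}{\lambda nK}.
$$

### 5.3 The cost of selection is necessary

The term $p$ is already necessary for $\Phi=\|x\|^2/2-\theta^Tx$ without constraints, which is Gaussian mean estimation.

Stability is also necessary. Consider the unconstrained two-agent games with Hessians $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right)$. Each has a unique Nash equilibrium, which is unstable in the second game. The two equilibria have the same law, because the matrices have the same square.

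It remains to justify the term $\sum_k\kappa$.

**Theorem 5.2.** *There is an absolute constant $c>0$ for which the following hold for classes of binary games with $2q$ agents and $\kappa=q\log2$.*

*(a) If $qK\ge1/c$, there is such a class with $p=1$ in which every estimator, for some $\theta^\star$ and some selection rule, has $\mathcal E_K(\hat\theta)\ge cK\kappa$ with probability at least $0.49$.*

*(b) Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm that uses polynomially many rounds $K$ achieves $\mathcal E_K(\hat\theta)<cK\kappa$ with probability $2/3$ on all such classes. This holds even if $\theta^\star$ is promised to be the only parameter that can generate the law of the data.*

*Proof.* A *block* is a game on $[0,1]^2$ with potential
$$
\omega(x_1+x_2)-4(x_1-\tfrac12)(x_2-\tfrac12).
$$
Up to null events:

- $(0,0)$ is an equilibrium if and only if $\xi_1,\xi_2<\omega+2$;
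- $(1,1)$ is an equilibrium if and only if $\xi_1,\xi_2>\omega-2$;
- if neither holds, the unique equilibrium is $(1,0)$ or $(0,1)$, and these profiles are equilibria in no other case.

A block thus has at most two equilibria. Under every selection rule, each asymmetric profile has probability $\chi(\omega)=F(-2-\omega)F(\omega-2)$, where $F$ is the normal distribution function. The function $\chi$ is even and strictly log-concave, so it determines $|\omega|$.

For $\omega=\pm1$, each symmetric profile is an equilibrium with probability at least $F(1)^2>1/2$. By randomizing when both are equilibria, a selection rule can give each of them probability $1/2-\chi(1)$. With these rules, the data have the same law for $\omega=1$ and $\omega=-1$.

Suppose $\omega=1$ and the estimate satisfies $\hat\omega\le0$. The event $\{2.5<\xi_1<3,\ \xi_2<-1\}$ has probability $c_0>0$, and on it the equilibrium is $(0,0)$. Under $\hat\omega$, this profile requires a first shock of at most $2$. The block therefore contributes at least $1/4$ to $\mathcal E_K$. The case $\omega=-1$ is symmetric.

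Now take $s$ independent copies of a block, with $s$ above an absolute constant. With probability at least $0.99$, the event occurs in at least $c_0s/2$ copies. In that case,
$$
\hat\omega\,\omega\le0\quad\Longrightarrow\quad\mathcal E_K\ge c_0s/8. \tag{13}
$$

For (a), use $q$ blocks with $\omega=\theta\in[-1,1]$, so that $s=qK$. For one of $\theta^\star=\pm1$, the estimator has $\hat\theta\theta^\star\le0$ with probability at least $1/2$. Apply (13).

For (b), take a circuit of NAND gates with exactly one satisfying input, and encode true as $+1$ and false as $-1$. Introduce a parameter $\theta_w\in[-1,1]$ for each wire, and the following affine forms:

- $\theta_w$ for each wire $w$;
- $\theta_u+\theta_v+2\theta_z-1$ for each gate $z=\mathrm{NAND}(u,v)$;
- $2\theta_{\rm out}-1$ for the output wire.

All the forms have absolute value one exactly when $\theta$ is the satisfying computation, which we take as $\theta^\star$. Create one block for each form, with $\omega$ equal to that form. Then double the number of blocks by adding copies of the block of a target wire $w$. We may pad the circuit so that $q$ is large.

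Under the selection rules above, the data have a known law, which we can simulate without knowing $\theta^\star$. This law determines every $|\omega|$, and hence identifies $\theta^\star$. By (13) with $s\ge qK/2$ and $c$ small, the assumed algorithm finds the sign of $\theta_w^\star$ with probability at least $0.65$. Repeating this for each wire recovers the satisfying input. By the Valiant–Vazirani theorem [28], doing so in randomized polynomial time implies $\mathsf{NP}=\mathsf{RP}$. ∎

## 6 Applications

We return to the two classes studied in [1] and drop convexity. We take $K=1$ and fixed $\delta$, and assume that marginal costs are bounded and $L$ is polynomial in $n$.

### 6.1 Cournot games

Firm $i$ produces $x_i\in[0,1]$ at unit cost $c_i(\theta,\mu)-\xi_i$. It sells at price $a-b\sum_jw_{ij}x_j$, where $a$ and $b\in[0,\beta]$ are among the parameters. The network $w$ is known and symmetric, with $w_{ii}\ge0$. The potential is
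$$
\Phi=\sum_i\big((c_i-a)x_i+bw_{ii}x_i^2\big)+b\sum_{i<j}w_{ij}x_ix_j .
$$
If all $w_{ij}=1$, as in [1], the potential is convex and $\kappa=0$. If all $w_{ii}=0$, this is an entry game, and negative weights describe complements.

Suppose each firm has at most $\Delta\ge2$ neighbors and $|w_{ij}|\le1/\Delta$ for $i\ne j$. Proposition 5.2, with $\mathcal I\le\beta^2n/\Delta$ and $\tau=1/\Delta$, gives
$$
\log N\le\frac n\Delta\Big(\frac{\beta^2}2\log\Delta+\log(1+\beta)\Big).
$$
By Corollary 5.1, one equilibrium $x$ suffices for
$$
\frac1n\big\|\nabla\Phi(x;\hat\theta)-\nabla\Phi(x;\theta^\star)\big\|^2=O\Big(\frac{p\log n}{n}+\frac{\log\Delta}{\Delta}\Big).
$$
This holds for every such network, every fixed $\beta$, and every selection rule.

These games can have exponentially many equilibria. Take disjoint cliques of size $\Delta+1\ge6$, each with potential $-(10/\Delta)\sum_{i<j}(x_i-\frac12)(x_j-\frac12)$. By Markov's inequality, with probability at least $0.8$, three quarters of a clique have $|\xi_i|<2$. Those firms can then all enter or all stay out in equilibrium. Hence $N\ge1.8^{\,n/(\Delta+1)}$, and the bound on $\log N$ is tight up to a factor $O(\log\Delta)$.

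### 6.2 Congestion games

Each of $n$ drivers picks one path in a fixed acyclic graph with edge set $E$, as in Rosenthal's model [29]. The latency of edge $e$ is $c_e(\theta,\mu)\in[0,\beta]$ times the fraction of drivers who use it. Each driver also has hidden shocks on the edges. On the product of the flow polytopes, the potential is
$$
\Phi=\sum_{e\in E}\frac{c_e}{n}\Big(\sum_ix_{ie}+\sum_{i<j}x_{ie}x_{je}\Big).
$$
Here $\mathcal I\le\beta^2|E|$, so $\tau=1/n$ gives $\log N=O(|E|\log n)$. Any one pure Nash equilibrium therefore determines the cost differences between each driver's routes, up to mean squared error $O(p\log n/n)$. The constant depends on the graph and on $\beta$.

## 7 Conclusions

Learning a linearly parametrized potential game from stable equilibria reduces to log-concave sampling, whether or not the potential is convex. An unknown selection rule costs the logarithm of the expected number of equilibria, and in the worst case this cost is optimal up to a constant. In large games where each agent's influence is small, the cost per agent vanishes, so one observation is enough. The analysis requires a known shock distribution, a known constraint matrix, and exact observations of decisions and active sets. We leave the removal of these requirements open.
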